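\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Noise Limits of Parallel Compressive Sensing with Biot--Savart Coils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far receiver coils can push the number $L$ of samples per coil below the sparsity $n$ of an image. The sensitivities are quasi-static (holomorphic in dimension $d=2$, harmonic for $d=3$), with sum of squares at most one. The image is sparse in a localized basis, such as compactly supported wavelets with a fixed number of levels, and $n/L\to R$. For incoherent Fourier samples and a known random support, we compute the limiting noise amplification of any array. We then optimize over all arrays, with any number of coils. As $R\to\infty$, the best amplification at the point $w$ is $\exp(R^{1/(d-1)}(u(w)+o(1)))$ for an explicit potential $u$, and $(1+o(1))R$ coils attain it. This holds in simply connected planar Lipschitz domains, and in the ball when the support density is radial. In other three-dimensional domains we determine the order of the exponent. For the volume of the noise ellipsoid, and for the worst pixel of a planar pixel-sparse image, we prove matching lower bounds for every sampling trajectory. Under a nondegeneracy condition and for random phases, unknown calibration parameters leave the limiting Cram\'er--Rao bound unchanged. With known coils and random phases, a convex program handles an unknown support at the price of replacing $R$ by a multiple of $R\log N$, where $N$ is the number of pixels.

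\medskip\noindent
{\bf Keywords:} Parallel MRI (pMRI), Compressive sensing, Auto-calibration, Geometry factor, Random matrices, Potential theory.
\end{abstract}

\section{Introduction}

Every sensor added to an array adds equations at no cost in acquisition time. Counting equations suggests that $C$ sensors should shorten an acquisition by a factor of $C$. In magnetic resonance imaging the gain levels off instead. The coils sit outside the body, and the fields they can produce inside it are very restricted. This paper determines what that restriction costs.

We use the forward model of Ni and Strohmer \cite{NS},
\begin{equation}\label{model}
y_i=F(s_i\odot\Psi^*z)+\omega_i,\qquad i=1,\dots,C .
\end{equation}
Here $F\in\C^{L\times N}$ is an encoding matrix shared by all coils, usually a partial Fourier matrix. The sensitivity of coil $i$ is $s_i$, the transform $\Psi$ is orthonormal, $z$ is $n$-sparse, and $\omega_i$ is noise. In auto-calibration one knows only that $s_i=Bh_i$ for a given matrix $B$ with $k$ columns.

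Ni and Strohmer ask how $L$, $C$ and $n$ are related. They reproduce an experiment of Otazo and Sodickson \cite{OS} with Biot--Savart coils, in which the required $L$ stalls near $n$ as coils are added, and they expect a threshold on the reduction factor. Their recovery theorem requires $L\gtrsim kn$ up to logarithms. It also permutes the rows of $B$ at random, which removes the smoothness of the coils. They leave open the setting in which the coil basis and the transform are fixed and only the support is random.

We work in that setting, with physical coils, and we measure acceleration by $R=n/L$. The coils cannot be held responsible for an exact threshold: the noise amplification stays finite for every $R<C$. What limits $R$ is the size of this amplification. For incoherent sampling of an image whose support is spread uniformly, the best array amplifies noise at radius $r$ by
\[
\exp\Big(\tfrac12(1-r^2)R+o(R)\Big)\ \text{ in the disc},\qquad
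\exp\Big(\tfrac23(1-r^{3/2})\sqrt R+o(\sqrt R)\Big)\ \text{ in the ball}.
\]
About $R$ coils reach these exponents, and further coils do not improve them. Thus $L$ can be brought below $n$ only by a factor of order $\log K_0$ in the plane, or $\log^2K_0$ in space, where $K_0$ is the tolerated amplification.

\subsection{Notation and outline}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Hermitian matrices are compared in the semidefinite order. The ball of radius $r$ about the origin is $\mathcal B_r$, and $\mathbb R^2$ is identified with $\C$. The symbol $o_P(1)$ denotes convergence to zero in probability. The constant $c>0$ may change from line to line. In the statements it depends only on the domain, the support density and the transform.

Section \ref{related} reviews earlier work, and Section \ref{setup} defines the noise gain. The theorems and the supporting lemmas are in Section \ref{main}. Section \ref{examples} evaluates them in two geometries, and Section \ref{proofs} contains the proofs.

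\section{Related work}\label{related}

\subsection{Related work in auto-calibration and compressive sensing}

Lifting turns auto-calibration into a convex problem \cite{LS,NS}, with guarantees for $L\gtrsim kn$. Plonka and Riebe \cite{PR} identify band-limited coils from a fully sampled region. For known sensors, Chun and Adcock \cite{CA} show that about $n/C$ shared samples suffice, up to logarithms, for well-distributed supports and suitable piecewise constant profiles. Such profiles are not harmonic, so their result does not address the limit imposed by the field equations.

\subsection{Developments on the limits of pMRI}

The geometry factor, or g-factor, was introduced with SENSE \cite{SENSE}. Ohliger, Grant and Sodickson \cite{OGS} and Wiesinger, Boesiger and Pruessmann \cite{WBP} computed the best signal-to-noise ratio over large bases of electromagnetic fields. They found that it deteriorates steeply beyond a moderate reduction factor. These studies are the closest to ours. They are numerical and concern regular undersampling without sparsity, but they include the high-field wave effects that we leave out. We know of no earlier proof of the growth exponent for sparse images or for arbitrary trajectories.

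\subsection{Our contributions}

Our main contribution is the sharp exponent in Theorem \ref{T2}, together with lower bounds for all encodings (Theorems \ref{T1}(c), \ref{T2}(c) and \ref{T3}).

Several of the tools are borrowed. Equation \eqref{fp} below is the zero-noise form of the equations of Hanly and Tse \cite{HT} for multi-antenna receivers with independent random spreading codes. We derive it for deterministic Fourier samples by the quadratic-form method of Bai and Zhou \cite{BZ}; related universality for random subsets of deterministic frames was observed in \cite{HZG}. The comparison argument for \eqref{fp} follows Yates \cite{Yates}. Our balanced arrays are instances of radial isotropic position \cite{Forster} and of balanced embeddings \cite{Don}. The planar case of Lemma \ref{decay} adapts the local estimate for Bergman kernels \cite{Berman}. The matrix Blaschke products in Theorem \ref{T3} are due to Potapov and are standard in tangential interpolation \cite{JPP}. Theorem \ref{T4} uses the usual dual certificate for random signs \cite{FR}.

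\section{Problem setup}\label{setup}

Let $d\in\{2,3\}$. The body is a Lipschitz domain $D\subset\mathcal B_1\subset\mathbb R^d$, simply connected if $d=2$. The $N=M^d$ pixels form the periodic grid $\frac2M\mathbb Z^d\cap[-1,1)^d$. The columns $\psi_j$ of $\Psi^*$ are called atoms. The image uses only atoms that are supported in $D$ without wrapping around. We collect the sensitivities in an \emph{array} $s=(s_1,\dots,s_C)^T:\overline D\to\C^C$.

\subsection{The forward matrix}

Let $F_w$ be the column of $F$ at the pixel $w$. For $f:\overline D\to\C^C$ put
\[
a_j[f]=\sum_w\psi_j(w)\,f(w)\otimes F_w\in\C^C\otimes\C^L,\qquad a_j=a_j[s],\qquad v_j=F\psi_j .
\]
Then \eqref{model} reads $y=Az+\omega$, where $A$ has columns $a_j$. We write $A_S$ for the columns indexed by the support $S$.

\subsection{Noise gain}

Define
\begin{equation}\label{gain}
\gamma_j=\frac1{\dist(a_j,\spn\{a_i:i\in S\setminus\{j\}\})},\qquad
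\bar\gamma(S)=\det(A_S^*A_S)^{-1/(2|S|)} .
\end{equation}
Suppose that the noise is white and Gaussian with variance $\sigma^2$, and that $S$ and $s$ are known. Then least squares estimates $z_j$ with standard deviation $\gamma_j\sigma$, and no unbiased estimator does better. The g-factor is $\gamma_j|a_j|$. The number $\bar\gamma\sigma$ is the geometric mean of the semi-axes of the noise ellipsoid. By Hadamard's inequality, $\bar\gamma$ is at most the geometric mean of the $\gamma_j$.

In auto-calibration, $s$ is an unknown element of the $kC$-dimensional space $\mathcal V$ of maps whose components lie in the span of $k$ given continuous functions, the columns of $B$. We remove the scalar ambiguity by fixing a complement $\mathcal V_0$ of $\C s$ in $\mathcal V$. A perturbation $f\in\mathcal V_0$ of the coils changes the data by $\mathcal Jf=\sum_{j\in S}z_ja_j[f]$. The \emph{blind gain} $\gamma_j^{\rm b}$ is defined as in \eqref{gain}, with $\mathcal J\mathcal V_0$ added to the span. Thus $(\gamma_j^{\rm b}\sigma)^2$ is the Cram\'er--Rao bound for $z_j$ with unknown coils.

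\subsection{Optimization problem}

When the coils are known, the support is unknown and $|\omega|\le\eta$, we solve
\begin{equation}\label{l1}
\min_{z'}\ \sum_j|s(w_j)|\,|z'_j|\quad\text{subject to}\quad|Az'-y|\le\eta ,
\end{equation}
where $w_j$ is the position of the atom $\psi_j$.

\section{Main result}\label{main}

\subsection{Assumptions and main theorem}

Unless stated otherwise, limits are taken as $N,L,n\to\infty$ with $n/L\to R\in(0,\infty)$.

\begin{enumerate}
\item[(A1).] \textbf{Coils.} The components of $s$ are linearly independent. They are holomorphic ($d=2$) or harmonic ($d=3$) near $\overline D$, and $|s|\le1$ on $D$.
\item[(A2).] \textbf{Transform.} The orthonormal basis $(\psi_j)$ consists of the translates, by multiples of $J$ pixels, of $J^d$ fixed finitely supported generators. Each atom has a type $\theta_j$, which is its generator, and a position $w_j$, which is a pixel of its support.
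\item[(A3).] \textbf{Encoding.} We call $F$ \emph{normalized} if $\max_j|v_j|\le1+o(1)$. We call it \emph{incoherent} if $F=L^{-1/2}(e^{-\pi i\xi_\ell\cdot w})_{\ell,w}$ with $\xi_\ell\in\mathbb Z_M^d$, if $\max_j\big||v_j|-1\big|\to0$, and if
\[
\kappa:=\max_\delta\#\{(\ell,\ell'):\ell\ne\ell',\ \xi_\ell-\xi_{\ell'}\equiv\delta \bmod M/J\}=o(L).
\]
\item[(A4).] \textbf{Support.} Let $\mu$ be a probability measure on $D$ whose density $m$ is continuous and positive on $\overline D$. Supports of size $n$ are \emph{equidistributed} if $\frac1n\sum_{j\in S}\delta_{w_j}\to\mu$ weakly. A \emph{random} support consists of $n$ independent draws $j_1,\dots,j_n$, with probabilities proportional to $m(w_j)$.
\end{enumerate}

We assume (A1) and (A2) throughout. A Biot--Savart field is harmonic away from the wires, and for long parallel wires the sensitivity $B_x-iB_y$ is holomorphic. Noise whitening forms constant linear combinations of the channels, so it preserves these properties. Linear dependence can be removed by a unitary mixing of the channels, which does not change \eqref{gain}. The bound $|s|\le1$ sets the scale: gains are measured against the most sensitive point of the body. We treat all such arrays as available.

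Assumption (A2) covers pixels, block DCTs and Daubechies wavelets with a fixed number of levels. Normalized encodings need not be Fourier matrices, and they may depend on $S$ and $s$. Incoherence is a deterministic condition. It forces $L=o(N)$, since $\kappa\ge L(L-1)/N$, so only $o_P(n)$ draws of a random support are repeated. Conversely, uniformly random frequencies are incoherent in probability when $L=o(N)$; see Appendix \ref{appA}.

The first theorem describes a given array through the equation
\begin{equation}\label{fp}
T^{-1}=I_C+R\int_D\frac{ss^*}{s^*Ts}\,d\mu .
\end{equation}
For $R<C$ it has a unique positive definite solution $T_R$ (Lemma \ref{fixed}). For $R\ge C$ put $T_R=0$. Define
\[
\Gamma_R(w)=\big(s(w)^*T_R\,s(w)\big)^{-1/2}\in[1,\infty],\qquad
\log\bar\Gamma_R=\frac1R\int_0^R\!\!\int_D\log\Gamma_{R'}\,d\mu\,dR' .
\]

\begin{theorem}\label{T1}
Fix an array, and let $F$ be incoherent and $S$ random.
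\begin{enumerate}
\item[(a)] If $R<C$, then $\gamma_{j_1}/\Gamma_R(w_{j_1})\to1$ in probability. If $R\ge C$, then $\gamma_{j_1}\to\infty$ in probability.
\item[(b)] Let $R<C$. Suppose that the only $f\in\mathcal V$ with $f(w)\in\C s(w)$ almost everywhere are the constant multiples of $s$. Suppose that the $z_j$, $j\in S$, have moduli bounded above and below by positive constants and, given $S$ and the moduli, independent uniform phases. Then $\gamma^{\rm b}_{j_1}/\Gamma_R(w_{j_1})\to1$ in probability.
\item[(c)] If $R<C$, there are $S'\subset S$ with $|S'|/n=1-o_P(1)$ and $\bar\gamma(S')\le\bar\Gamma_R+o_P(1)$. On the other hand, all normalized encodings and all equidistributed supports satisfy $\liminf\bar\gamma\ge e^{-1/2}\,\bar\Gamma_R$.
\end{enumerate}
\end{theorem}

We now optimize over the array. Define the potential $u$ in the following two cases:
\begin{align}
&d=2: && u(w)=\int_DG(w,\zeta)\,d\mu(\zeta),\label{u2}\\
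&d=3,\ D=\mathcal B_1,\ m\text{ radial}: && u(w)=\int_{|w|}^1\mu(\mathcal B_r)^{1/(d-1)}\,\frac{dr}r .\label{u3}
\end{align}
Here $G$ is the Green function of $D$, with singularity $\log(1/|w-\zeta|)$.

\begin{theorem}[Main theorem]\label{T2}
Assume \eqref{u2} or \eqref{u3}, and put $\tau=R^{1/(d-1)}$. For every $\epsilon>0$ there is $R_0=R_0(\epsilon,D,m)$ such that the following hold for $R\ge R_0$.
\begin{enumerate}
\item[(a)] Every array, with any number of coils, satisfies $\Gamma_R\ge e^{\tau(u-\epsilon)}$ on $D$.
\item[(b)] Some array with $C\le(1+\epsilon)R$ coils satisfies $\Gamma_R\le e^{\tau(u+\epsilon)}$ on $D$.
\item[(c)] Let $\mathcal E=\frac{d-1}d\int u\,d\mu$. For all normalized encodings, all equidistributed supports and all arrays, which may vary with $n$,
\[
\liminf\bar\gamma(S)\ge e^{\tau(\mathcal E-\epsilon)} .
\]
Some array with $C>R$ satisfies $\bar\Gamma_R\le e^{\tau(\mathcal E+\epsilon)}$.
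\end{enumerate}
For $d=3$ and general $D$ and $m$, the quantity $\inf_s\log\Gamma_R(w)$ is of order $\sqrt R$ as $R\to\infty$, for each $w\in D$.
\end{theorem}

In the plane, no encoding improves the exponent of the worst pixel either. This follows from an inequality that holds at every problem size.

\begin{theorem}\label{T3}
Let $d=2$ and $\Psi=I$, and let $F$ be any matrix whose columns have norm at most one. For every array, every support $S$ and every $\zeta\in D$ outside the support,
\begin{equation}\label{finite}
1+\frac2L\sum_{j\in S}\gamma_j\sinh G(\zeta,w_j)\ \ge\ \exp\Big(\frac1L\sum_{j\in S}G(\zeta,w_j)\Big).
\end{equation}
Hence equidistributed supports satisfy, for every $\zeta\in D$,
\begin{equation}\label{worst}
\liminf\ \max_{j\in S}\gamma_j\ \ge\ \frac{e^{Ru(\zeta)}-1}{2R\int\sinh G(\zeta,\cdot)\,d\mu}.
\end{equation}
\end{theorem}

The last theorem does not assume that the support is known.

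\begin{theorem}\label{T4}
Let $N\ge c$, and let $C=(p+1)^{d-1}\le M^{1/3}$ with an integer $p\ge2$. There is an array of $C$ polynomial coils with the following property. Let $F$ be the Fourier matrix of (A3) with independent uniform frequencies. Independently, let $S$ be random with $n\le N$, and let $z_S$ have independent uniform phases. If
\[
L\ge c\,(n/C+\log N)\log N,
\]
then with probability at least $1-1/N$ every solution $\hat z$ of \eqref{l1} satisfies
\[
|\hat z-z|\le\exp\big(c\,C^{1/(d-1)}\big)\big(\|z_{S^c}\|_1+\sqrt n\,\eta\big).
\]
Here $z$ need not vanish outside $S$.
\end{theorem}

\noindent\textbf{Remark}: The lower bounds in Theorems \ref{T1}(c), \ref{T2}(c) and \ref{T3} allow $S$ to contain all atoms in $D$. They therefore cover classical parallel imaging without sparsity.

The nondegeneracy condition in Theorem \ref{T1}(b) holds whenever $C=k$. Indeed, every $f\in\mathcal V$ is then $Hs$ for a square matrix $H$. If $Hs(w)\in\C s(w)$ almost everywhere, one eigenvalue $\lambda$ of $H$ occurs on a set of positive measure, and analyticity gives $H=\lambda I$. In particular, the arrays of Theorem \ref{T2}(b) keep their noise gain when only the span of their sensitivities is known.

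\medskip
\noindent\textbf{Remark}: Three limitations should be noted. The sharp constant in space is proved only for the ball with a radial density. Theorem \ref{T1}(b) is a local statement and supplies no blind algorithm. Theorem \ref{T4} needs $C$ of order $R\log N$, so its exponent exceeds the optimal one by a factor of order $(\log N)^{1/(d-1)}$.

\subsection{The fixed-point equation}

For $t\ge0$ put
\[
K(T)=R\int\frac{ss^*}{t+s^*Ts}\,d\mu,\qquad\Phi(T)=(I+K(T))^{-1}.
\]
An array is \emph{$\beta$-balanced} if $\int ss^*/|s|^2\,d\mu\le I/\beta$.

\begin{lemma}\label{fixed}
For $t>0$ the map $\Phi$ has a unique positive semidefinite fixed point $T_{R,t}$, and its iterates starting from $0$ and from $I$ converge to it. The fixed point increases with $t$ and decreases as the measure $R\mu$ grows. As $t\downarrow0$ it tends to a matrix $T_R$ of trace $\max(C-R,0)$. For $R<C$ this is the unique positive definite solution of \eqref{fp}. If the array is $\beta$-balanced and $R<\beta$, then $T_R\ge(1-R/\beta)I$.
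\end{lemma}

We write $\rho_{R,t}=s^*T_{R,t}s$. The next two lemmas connect this function to the forward matrix.

\begin{lemma}\label{limit}
Fix an array, and let $F$ be incoherent and $S$ random. Let $P_i$ be the projection onto the orthogonal complement of $\{a_{j_{i'}}:i'\neq i\}$. For continuous $f,g:\overline D\to\C^C$,
\[
\E\,\big|a_{j_1}[f]^*P_1a_{j_1}[g]-f(w_{j_1})^*T_R\,g(w_{j_1})\big|\to0 .
\]
\end{lemma}

\begin{lemma}\label{det}
Fix $t>0$. For normalized encodings and equidistributed supports,
\[
\log\bar\gamma(S)\ge-\frac12-\frac1{2R}\int_0^R\!\!\int\log(t+\rho_{R',t})\,d\mu\,dR'-o(1),
\]
where the error term is uniform over all arrays and all $C$.
\end{lemma}

\subsection{Balanced arrays}

By Lemma \ref{fixed}, a balanced array has a bounded g-factor. Its noise gain is therefore governed by $|s|$, which we want to be as large as possible.

\begin{lemma}\label{planar}
Let $d=2$ and $0<\eta<1/4$. For all large $p$ there is a $(1-2\eta)p$-balanced array with $C=p+1$ and $\log|s|\ge-p(u+3\eta)$.
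\end{lemma}

\begin{lemma}\label{radial}
Let $d\in\{2,3\}$, let $D=\mathcal B_1$, let $m$ be radial, and define $u$ by the formula in \eqref{u3}. For $p\ge2$ there is a $C$-balanced polynomial array with $C=(p+1)^{d-1}$ such that, on $\overline D$,
\[
\log|s|\ge-pu-cp^{3/4}\log p,\qquad\|\nabla s\|_F\le cC^2|s| .
\]
\end{lemma}

\subsection{A bound for all arrays}

\begin{lemma}\label{decay}
Assume \eqref{u2} or \eqref{u3}, and let $\epsilon>0$. If $R\ge R_1(\epsilon,D,m)$ and $0<t\le e^{-R^2}$, then every array satisfies $t+\rho_{R,t}\le e^{-2\tau(u-\epsilon)}$ on $D$.
\end{lemma}

\section{Examples}\label{examples}

For the uniform density the formulas become explicit. The table lists leading terms. Its last column is the number of samples that incoherent sampling needs with the best array, if the limiting gain must stay below a large number $K_0$ everywhere.
\[
\begin{array}{l|c|c|c}
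 & \inf_s\log\Gamma_R\text{ at radius }r & \inf_s\log\bar\Gamma_R & L\\ \hline
\text{disc} & \frac12(1-r^2)R & R/8 & n/(2\log K_0)\\[2pt]
\text{ball} & \frac23(1-r^{3/2})\sqrt R & 4\sqrt R/27 & 4n/(9\log^2K_0)
\end{array}
\]

In the disc, \eqref{worst} with $\zeta=0$ gives a worst-pixel gain of at least $3(e^{R/2}-1)/(4R)$ for every $R$, every trajectory and every array. This exceeds $139$ at $R=16$ and $5000$ at $R=24$.

The factor $e^{-1/2}$ in Theorem \ref{T1}(c) cannot be improved. For one constant coil, $T_R=1-R$, so $\bar\Gamma_R\to\sqrt e$ as $R\uparrow1$. An encoding that is orthonormal on $S$ has $\bar\gamma=1$.

Both \eqref{u2} and \eqref{u3} solve $-\operatorname{div}(|\nabla u|^{d-2}\nabla u)=2(d-1)\pi m$ with $u=0$ on $\partial D$. We do not know for which other three-dimensional geometries this equation gives the exponent.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{fixed}}

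By analyticity and linear independence, $s^*Ts>0$ almost everywhere whenever $T\ge0$ is nonzero. The map $\Phi$ is increasing and takes positive definite values at most $I$. For $\lambda>1$ we have $K(\lambda T)\ge K(T)/\lambda$, and hence $\Phi(\lambda T)<\lambda\Phi(T)$.

This gives a comparison principle for all $t\ge0$. Let $T',T''$ be positive definite, with $T'\le\Phi(T')$ and $\Phi(T'')\le T''$. Let $\lambda$ be minimal with $T'\le\lambda T''$. If $\lambda>1$, then $T'\le\Phi(\lambda T'')<\lambda T''$, a contradiction. So $T'\le T''$, and positive definite fixed points are unique.

For $t>0$ the iterates from $0$ and from $I$ are monotone and bounded, so both converge to the fixed point. The iterates are monotone in $t$ and in $R\mu$, and so is their limit. The fixed point $T=T_{R,t}$ satisfies
\begin{equation}\label{sym}
I-T=R\int\frac{T^{1/2}ss^*T^{1/2}}{t+s^*Ts}\,d\mu ,
\end{equation}
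and the integrand has trace at most one. Let $T_R=\lim_{t\downarrow0}T_{R,t}$. If $T_R=0$, taking traces gives $C\le R$. If $T_R\ne0$, dominated convergence gives \eqref{sym} for $T_R$ with $t=0$. Then $\tr T_R=C-R$, so $R<C$. A vector $x$ in the kernel of $T_R$ satisfies $|x|^2=0$ by \eqref{sym}. Thus $T_R$ is positive definite and solves \eqref{fp}.

Finally, a $\beta$-balanced array has $\beta\le C$, by taking traces. For $t=0$ the matrix $T'=(1-R/\beta)I$ satisfies $T'\le\Phi(T')$, and the comparison principle applies. \qed

\subsection{Proof of Lemma \ref{limit}}

For any normalized encoding, $F_w=\sum_j\overline{\psi_j(w)}v_j$ has a bounded number of terms, so $|F_w|\le c$. Therefore
\begin{equation}\label{freeze}
|a_j[f]-f(w_j)\otimes v_j|\le c\max_{w\in\operatorname{supp}\psi_j}|f(w)-f(w_j)| .
\end{equation}

\emph{Step 1: quadratic forms.} The diagonal matrix $\Sigma_\theta$ with entries $L|v_j(\ell)|^2$ depends only on the type $\theta=\theta_j$. It satisfies $\|\Sigma_\theta\|\le c$ and $\tr\Sigma_\theta/L\to1$. Parseval's identity gives $J^{-d}\sum_\theta\Sigma_\theta=I$. For a matrix $X$ on $\C^C\otimes\C^L$ with $C\times C$ blocks $X_{\ell\ell'}$, put
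\[
\langle X\rangle_\theta=\frac1L\sum_\ell\Sigma_\theta(\ell,\ell)X_{\ell\ell},\qquad\text{so that}\qquad\|\langle X\rangle_\theta\|\le\frac cL\|X\|_* .
\]
Consider $\sum_{\ell\ne\ell'}\overline{v_j(\ell)}v_j(\ell')X_{\ell\ell'}$ as $j$ runs over all translates of one generator. Terms with different values of $\xi_\ell-\xi_{\ell'}$ modulo $M/J$ are orthogonal, and each value occurs at most $\kappa$ times. The mean square of the Frobenius norm is thus at most $c\kappa L^{-2}\|X\|_F^2\le cC\|X\|^2\kappa/L$. Each atom is drawn with probability at most $c/N$. Together with \eqref{freeze}, this shows that a random draw $j$ satisfies
\begin{equation}\label{conc}
\sup_{\|X\|\le1}\E\,\big|a_j[f]^*Xa_j[g]-f(w_j)^*\langle X\rangle_{\theta_j}g(w_j)\big|\to0 .
\end{equation}

\emph{Step 2: the resolvent.} Fix $t>0$. Let $Q=t(tI+\sum_{i\le n}a_{j_i}a_{j_i}^*)^{-1}$, let $Q_i$ be the same matrix without the $i$th draw, and let $\hat T_\theta=\langle Q\rangle_\theta$. For deterministic $X$ of bounded norm, the Sherman--Morrison formula gives
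\[
\frac1L\tr\big((I-Q)X\big)=\frac1L\sum_{i\le n}\frac{a_{j_i}^*Q_iXa_{j_i}}{t+a_{j_i}^*Q_ia_{j_i}} .
\]
Since $Q_i$ is independent of $j_i$, we may apply \eqref{conc} to the numerator and the denominator. We may then replace $Q_i$ by $Q$ inside $\langle\cdot\rangle_\theta$, because $\|Q_i-Q\|_*\le1$. The empirical measure of the pairs $(w_{j_i},\theta_{j_i})$ tends in probability to the product of $\mu$ and the uniform distribution. The resulting summands belong to a bounded equicontinuous family. Hence
\begin{equation}\label{mp}
\frac1L\tr\big((I-(I+Z)Q)X\big)=o_P(1),\qquad Z=J^{-d}\sum_\theta K(\hat T_\theta)\otimes\Sigma_\theta .
\end{equation}
Take $X=(Y\otimes\Sigma_\theta)(I+Z)^{-1}$ for a fixed $C\times C$ matrix $Y$. This $X$ is random, but it is a uniformly Lipschitz function of the tuple $(\hat T_\theta)$, which lies in a fixed compact set. A finite net therefore extends \eqref{mp} to it. Since $Y$ is arbitrary,
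\[
\hat T_\theta=\langle(I+Z)^{-1}\rangle_\theta+o_P(1).
\]
Suppose that $T^-\le\hat T_\theta\le T^+$ for all $\theta$, up to $o_P(1)$. Then, with the same kind of error, $K(T^+)\otimes I\le Z\le K(T^-)\otimes I$, and so $\Phi(T^-)\le\hat T_\theta\le\Phi(T^+)$. Starting from $T^-=0$ and $T^+=I$, Lemma \ref{fixed} gives $\hat T_\theta=T_{R,t}+o_P(1)$.

\emph{Step 3: removing $t$.} Let $P$ be the projection onto the orthogonal complement of all the drawn columns. Then $P\le Q$ and $\tr P\ge\max(CL-n,0)$. Also $\tr Q/L=J^{-d}\sum_\theta\tr\hat T_\theta$. Therefore
\[
\frac1L\|Q-P\|_*\le\tr T_{R,t}-\max(C-R,0)+o_P(1).
\]
The deterministic part tends to zero with $t$, by Lemma \ref{fixed}. So $\langle P\rangle_\theta=T_R+o_P(1)$. The same holds for $P_1$, since $\|P_1-P\|_*\le1$. Now apply \eqref{conc} with $X=P_1$. \qed

\subsection{Proof of Lemma \ref{det}}

Put $W_R=1/(t+\rho_{R,t})$, so that $(1+t)^{-1}\le W_R\le t^{-1}$. For $X=\sum_{j\in S}W_R(w_j)a_ja_j^*$ we have
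\[
\det(A_S^*A_S)\prod_{j\in S}W_R(w_j)\le\det(I+X)\le\prod_\ell\det(I+X_{\ell\ell})\le\det\Big(I+\frac1L\sum_\ell X_{\ell\ell}\Big)^L .
\]
The first step holds because the left side is zero or the product of the nonzero eigenvalues of $X$. The second is Fischer's inequality, and the third is the concavity of $\log\det$.

Apply the interior gradient estimate to $x^*s$ for unit vectors $x$. It shows that all arrays are uniformly Lipschitz on each compact subset of $D$. Hence $\log W_R$, and $W_Rss^*$ in nuclear norm, are bounded and locally equicontinuous, uniformly over arrays. By \eqref{freeze} and equidistribution, $\frac1L\sum_\ell X_{\ell\ell}$ is at most $R\int W_Rss^*d\mu$ plus a matrix of nuclear norm $o(1)$. The function $\log\det(I+\cdot)$ is increasing and $1$-Lipschitz in nuclear norm on positive semidefinite matrices. It follows that
\begin{equation}\label{free}
-2R\log\bar\gamma(S)\le\mathcal F(R,W_R)+o(1),
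\end{equation}
where
\[
\mathcal F(R,W)=\log\det\Big(I+R\int Wss^*d\mu\Big)+R\int(tW-\log W)\,d\mu .
\]

The determinant in $\mathcal F$ equals
\[
\sum_{q\ge0}\frac{R^q}{q!}\int\det\big(s(\zeta_i)^*s(\zeta_{i'})\big)_{i,i'\le q}\prod_{i\le q}W(\zeta_i)\,d\mu(\zeta_i).
\]
The Gram determinants are nonnegative, so H\"older's inequality shows that $\mathcal F$ is convex in $\log W$. Its gradient at $W_R$ is $R(W_R\rho_{R,t}+tW_R-1)=0$. Thus $W_R$ is a minimizer. Since $\mathcal F$ is concave in $R$, for $R''>R'\ge0$ we get
\[
\mathcal F(R'',W_{R''})\le\mathcal F(R'',W_{R'})\le\mathcal F(R',W_{R'})+(R''-R')\Big(1+\int\log(t+\rho_{R',t})\,d\mu\Big).
\]
The last integral is monotone in $R'$, and $\mathcal F(0,\cdot)=0$. Sum over finer and finer partitions of $[0,R]$ and insert the result in \eqref{free}. \qed

\subsection{Proof of Lemma \ref{planar}}

We use Tian's theorem in the form of \cite[Theorem 1]{Zel}, on the Riemann sphere. Let $\nu$ be a probability measure on the sphere with a smooth positive density, and let $\phi(w)=\int\log|w-\zeta|\,d\nu(\zeta)$. Let $\chi=(\chi_0,\dots,\chi_p)^T$ be an orthonormal basis of the polynomials of degree at most $p$ in $L^2(e^{-2p\phi}\nu)$. Then
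\begin{equation}\label{tian}
|\chi|^2e^{-2p\phi}=p+O(1)\quad\text{uniformly on }\C .
\end{equation}

Choose $\nu$ so that its density on $D$ lies between $(1-\eta)m$ and $m$. Let $u_\nu=\int_DG(\cdot,\zeta)\,d\nu(\zeta)$, so that $0\le u_\nu\le u$. The function $\phi+u_\nu$ is harmonic in $D$ and continuous on $\overline D$. By Walsh's theorem \cite{Walsh}, such a function on a Jordan domain is a uniform limit of real parts of polynomials. Pick a polynomial $g$ with $|\phi+u_\nu-\operatorname{Re}g|\le\eta$, and set
\[
s=(2p)^{-1/2}e^{-p(g+\eta)}\chi .
\]
For large $p$, \eqref{tian} gives $\frac12e^{-p(u+2\eta)}\le|s|\le1$ and
\[
\int\frac{ss^*}{|s|^2}\,d\mu\le\frac1{(1-\eta)(p-O(1))}\int\chi\chi^*e^{-2p\phi}\,d\nu\le\frac I{(1-2\eta)p}.
\]
\qed

\subsection{Proof of Lemma \ref{radial}}

Let $Y_{q,i}$, $1\le i\le k_q$, be the homogeneous holomorphic ($d=2$) or harmonic ($d=3$) polynomials of degree $q$, orthonormal for the normalized measure on the unit sphere. Thus $k_q=1$ or $k_q=2q+1$, and $\sum_i|Y_{q,i}(w)|^2=k_qr^{2q}$ with $r=|w|$.

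We first record an identity. Given a convergent series $\varrho(r)=\sum_qk_q\alpha_qr^{2q}$ with $\alpha_q\ge0$ and $\alpha_0>0$, let $\Pb_r$ be the distribution of $q$ with weights $k_q\alpha_qr^{2q}/\varrho(r)$. Let $\lambda(r)$ be its mean and $\Var_r$ its variance. Then
\begin{equation}\label{var}
\lambda=\frac{r\varrho'}{2\varrho},\qquad r\lambda'=2\Var_r,\qquad\int_{\mathcal B_r}\Var_{|w|}\,d\mu(w)\le c\lambda(r).
\end{equation}
The first two formulas follow by differentiation. The third follows from the second, because $r\frac d{dr}\mu(\mathcal B_r)$ is bounded.

Now restrict to $q\le p$ and minimize $\int\log\varrho\,d\mu-\frac1C\sum_qk_q\log\alpha_q$ over positive $\alpha$. The function is invariant under scaling. On $\{\max_q\alpha_q=1\}$ its first term is bounded below, and its second term tends to infinity as any $\alpha_q\to0$. So a minimizer exists, and it satisfies
\begin{equation}\label{bal}
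\int\frac{\alpha_qr^{2q}}{\varrho}\,d\mu=\frac1C,\qquad0\le q\le p .
\end{equation}
Scale it so that $\varrho(1)=1$, and let $s=(\sqrt{\alpha_q}\,Y_{q,i})_{q,i}$. Then $|s|^2=\varrho\le1$. By \eqref{bal} and orthogonality on spheres, $s$ is $C$-balanced.

Draw $w$ from $\mu$ and then $q$ from $\Pb_r$. By \eqref{bal}, $q$ has weights $k_q/C$. So does $\lfloor(p+1)x\rfloor$, where $x=\mu(\mathcal B_r)^{1/(d-1)}$. By \eqref{var}, $\E(q-\lambda(r))^2\le cp$. Both $\lambda$ and $x$ increase with $r$, and the monotone coupling of two distributions minimizes the mean square distance. Hence $\E(\lambda/p-x)^2\le c/p$.

Suppose that $|\lambda/p-x|=h$ at some radius. Since $\lambda/p$ is increasing with values in $[0,1]$, the difference is at least $h/2$ on an $x$-interval of length $h/2$. That interval has probability at least $h^2/4$. Thus $h^4\le c/p$, and
\begin{equation}\label{lam}
\big|\lambda(r)-p\,\mu(\mathcal B_r)^{1/(d-1)}\big|\le cp^{3/4}.
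\end{equation}

Define $r_0$ by $\mu(\mathcal B_{r_0})=1/(2C)$, so that $1/r_0\le cC^{1/d}$. Equation \eqref{bal} for $q=0$ gives $1/C\le1/(2C)+\varrho(0)/\varrho(r_0)$. Hence
\begin{equation}\label{center}
\varrho(r)\ge\varrho(r_0)/(2C)\quad\text{for all }r.
\end{equation}
Integrating \eqref{lam} against $dr/r$ from $\max(r,r_0)$ to $1$, and using \eqref{center}, proves the bound on $\log|s|$.

Finally,
\[
\|\nabla s\|_F^2=\tfrac12\Delta\varrho=\sum_qk_q\alpha_q\,q(2q+d-2)r^{2q-2}\le3p^2\varrho/r^2 .
\]
The left side increases with $r$. With \eqref{center} this gives $\|\nabla s\|_F^2\le6Cp^2r_0^{-2}\varrho\le cC^4|s|^2$ at every radius. \qed

\subsection{Proof of Lemma \ref{decay}}

Write $T=T_{R,t}$ and $\rho=\rho_{R,t}$, so that $\rho\le1$. Since $t$ is negligible compared with the claimed bound, it suffices to bound $\rho$.

\emph{The planar case.} Fix a small $\eta>0$ and put $\tilde R=(1-\eta)R$. Choose $\delta>0$ with two properties. First, $u\le\eta$ within distance $\delta$ of $\partial D$. Second, the supremum $m_+$ and the infimum $m_-$ of $m$ on any disc of radius $\delta$ in $D$ satisfy $m_+\le(1+\eta/2)m_-$. We claim that, for large $R$,
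\begin{equation}\label{claim}
\rho\,e^{2\tilde Ru}\le e^{2\eta R}\quad\text{on }\overline D .
\end{equation}
This implies the lemma, since $\eta$ is arbitrary.

Suppose that \eqref{claim} fails, and let $w$ maximize its left side. Then $u(w)>\eta$, so the disc $U$ of radius $\delta$ about $w$ lies in $D$. For every $\zeta\in D$, the number $\rho(w)e^{2\tilde R(u(w)-u(\zeta))}$ is at least $\rho(\zeta)$. It is also at least $e^{-2R\max u}$, which exceeds $4t/\eta$ for large $R$. So
\[
t+\rho(\zeta)\le(1+\eta/4)\,\rho(w)\,e^{2\tilde R(u(w)-u(\zeta))}.
\]
The function $f(\zeta)=s(w)^*Ts(\zeta)$ is holomorphic, and $f(w)=\rho(w)$. The fixed-point equation gives
\[
R\int\frac{|f|^2}{t+\rho}\,d\mu=s(w)^*(T-T^2)s(w)\le\rho(w).
\]
Combining the last two displays,
\[
1+\frac\eta4\ge Rm_-\int_U\frac{|f(\zeta)|^2}{|f(w)|^2}\,e^{2\tilde R(u(\zeta)-u(w))}\,d\zeta .
\]
Since $\Delta u=-2\pi m$, the function $u+\frac\pi2m_+|\zeta-w|^2$ is subharmonic in $U$, and so is $\log|f|$. By Jensen's inequality, the mean of the integrand on the circle of radius $r$ about $w$ is at least $e^{-\pi\tilde Rm_+r^2}$. Therefore
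\[
1+\frac\eta4\ge\frac{m_-}{(1-\eta)m_+}\big(1-e^{-\pi\tilde Rm_+\delta^2}\big).
\]
This is false for large $R$, because $(1+\eta/4)(1+\eta/2)(1-\eta)<1$. The threshold does not depend on the array, so \eqref{claim} holds.

\emph{The ball.} For a radial function $\varrho\ge0$ on $D$ define
\[
\alpha_q[\varrho]=\Big(1+R\int\frac{r^{2q}}{t+\varrho}\,d\mu\Big)^{-1},\qquad
(\mathcal K\varrho)(r)=\sum_{q\ge0}(2q+1)\,\alpha_q[\varrho]\,r^{2q}.
\]
Suppose that $\rho\le\varrho$. For $x\in\C^C$ expand $f=x^*s=\sum f_{q,i}Y_{q,i}$. Since $|f|\le|x|$ on the sphere, $\sum|f_{q,i}|^2\le|x|^2$. Orthogonality on spheres and the Cauchy--Schwarz inequality give
\[
x^*T^{-1}x=|x|^2+R\int\frac{|f|^2}{t+\rho}\,d\mu\ge\sum_{q,i}\frac{|f_{q,i}|^2}{\alpha_q[\varrho]}\ge\frac{|f(w)|^2}{\mathcal K\varrho(|w|)} .
\]
Taking $x=Ts(w)$ yields $\rho\le\mathcal K\varrho$.

The map $\mathcal K$ is increasing. Its iterates starting from $\varrho=\infty$ decrease to a fixed point $\varrho=\sum_q(2q+1)\alpha_qr^{2q}$, by dominated convergence. This one function dominates $\rho_{R,t}$ for every array. Its coefficients satisfy $0<\alpha_q\le1$ and
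\begin{equation}\label{cap}
R\int\frac{\alpha_qr^{2q}}{t+\varrho}\,d\mu=1-\alpha_q\le1 .
\end{equation}
Apply the domination to an array from Lemma \ref{radial} with $2R\le C\le8R$. By Lemma \ref{fixed}, $\varrho\ge e^{-c\sqrt R}$. Hence $\varrho/(t+\varrho)\ge1-1/R$ for large $R$. Use the notation of \eqref{var} for this $\varrho$. Summing \eqref{cap} over $q\le b$ with weights $2q+1$ gives
\[
(R-1)\int\Pb_{|w|}(q\le b)\,d\mu(w)\le(b+1)^2 .
\]
Fix $r<1$ with $\lambda(r)\le\sqrt R$, and take $b=\lambda(r)+R^{3/8}$. Since $\lambda$ is increasing, Chebyshev's inequality and \eqref{var} show that the part of the integral over $\mathcal B_r$ is at least $\mu(\mathcal B_r)-cR^{-1/4}$. Consequently
\[
\lambda(r)\ge\sqrt{R\,\mu(\mathcal B_r)}-cR^{3/8}.
\]
This also holds, trivially, when $\lambda(r)>\sqrt R$.

At $r_1=1-1/R$ we have $\varrho(r_1)\le\sum_q(2q+1)r_1^{2q}\le2R^2$. The function $u$ is Lipschitz. Integrating $\lambda\,dr/r$ up to $r_1$ therefore gives
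\[
\tfrac12\log\varrho(r)\le-\sqrt R\,u(r)+cR^{3/8}\log R,\qquad1/R\le r\le r_1 .
\]
The same bound holds for $\rho$ on all of $D$. For $r<1/R$ use the monotonicity of $\varrho$, and for $r>r_1$ use $\rho\le1$. \qed

\subsection{Proof of Theorem \ref{T1}}

(a) With probability tending to one, $j_1$ is drawn only once. Then $\gamma_{j_1}^{-2}=a_{j_1}^*P_1a_{j_1}$. Apply Lemma \ref{limit} with $f=g=s$, and recall that $s^*T_Rs>0$ almost everywhere if $R<C$.

\medskip\noindent
(b) On the same event,
\begin{equation}\label{schur}
(\gamma_{j_1}^{\rm b})^{-2}=\gamma_{j_1}^{-2}-\sup_f\frac{|a_{j_1}^*P_1\mathcal Jf|^2}{|P_1\mathcal Jf|^2},
\end{equation}
where $f$ runs over the elements of $\mathcal V_0$ with $P_1\mathcal Jf\neq0$. Fix $f\in\mathcal V_0$, and let $A_f$ have the columns $a_j[f]$, $j\in S$. By \eqref{conc} with $X=a_{j_2}[f]a_{j_2}[f]^*$, we have $\E|a_{j_1}[f]^*a_{j_2}[f]|^2\to0$. Hence $\|A_f\|^2\le\|A_f^*A_f\|_F=o_P(n)$. Averaging over the phases shows that the numerator in \eqref{schur} is $o_P(n)$.

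The denominator is at least $|P\mathcal Jf|^2=z_S^*A_f^*PA_fz_S$, with $P$ as in the proof of Lemma \ref{limit}. Over the phases, the off-diagonal part of this form has second moment at most $c\|A_f\|^2\|A_f\|_F^2=o_P(n^2)$. The diagonal part is at least a positive constant times $\sum_{j\in S}|Pa_j[f]|^2$. Moreover, $|Pa_{j_i}[f]|=\min_{\alpha\in\C}|P_i(a_{j_i}[f]-\alpha a_{j_i})|$. Lemma \ref{limit} and exchangeability give
\[
\frac1n\sum_{j\in S}|Pa_j[f]|^2=\int\min_{\alpha\in\C}\big|T_R^{1/2}(f(w)-\alpha s(w))\big|^2d\mu(w)+o_P(1).
\]
By hypothesis, the limit is a positive definite Hermitian form on $\mathcal V_0$. All the quantities just estimated are Hermitian forms in $f$ on a fixed finite-dimensional space, so by polarization the estimates are uniform on its unit sphere. The supremum in \eqref{schur} is thus $o_P(1)$, and (a) finishes the proof.

\medskip\noindent
(c) The lower bound follows from Lemma \ref{det} by letting $t\downarrow0$.

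For the upper bound, let $\delta_i$ be the distance from $a_{j_i}$ to the span of the earlier draws. Split the draws into $h$ consecutive groups of nearly equal size. From the $q$th group, keep the draws with
\[
\delta_i\,\Gamma_{qR/h}(w_{j_i})\ge e^{-1/h}\quad\text{and}\quad|s(w_{j_i})|\ge1/h .
\]
Part (a), applied to the first $q$ groups, shows that the first condition fails for $o_P(n)$ draws. The second fails for a fraction that tends to zero as $h\to\infty$.

The Gram determinant of the kept set $S'$ is at least the product of the kept $\delta_i^2$. Since $\log\Gamma\ge0$,
\[
\frac{|S'|}n\log\bar\gamma(S')\le\frac1h+\frac1h\sum_{q\le h}\int\log\Gamma_{qR/h}\,d\mu+o_P(1).
\]
The integrals are monotone in $q$ and differ from $-\int\log|s|\,d\mu$ by a bounded amount. So the Riemann sum tends to $\log\bar\Gamma_R$. Let $h\to\infty$ slowly enough. \qed

\subsection{Proof of Theorem \ref{T2}}

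Part (a) follows from Lemma \ref{decay}, since $\Gamma_R^{-2}\le\rho_{R,t}$.

For (b), fix a small $\eta$. If $d=2$, use Lemma \ref{planar} with $p=\lceil R/(1-3\eta)\rceil$. If $d=3$, use Lemma \ref{radial} with the least $p$ such that $(p+1)^2\ge(1+\eta)R$. In both cases Lemma \ref{fixed} gives $\Gamma_R\le(2/\eta)^{1/2}/|s|$. The lower bounds on $|s|$ prove the claim.

For the lower bound in (c), use Lemma \ref{det} with $t=e^{-R^2}$. For $R'\in[R_1,R]$, bound the integrand by Lemma \ref{decay} with $\epsilon/2$. For smaller $R'$, bound it by $\log2$. The claim follows because $\frac1R\int_0^R(R')^{1/(d-1)}dR'=\frac{d-1}d\tau$.

For the upper bound in (c), fix a large integer $h$. Take the arrays from (b) for the values $qR/h$, $1\le q\le h$, with $\epsilon/2$ in place of $\epsilon$. Stack them, divide by $\sqrt h$, and remove linear dependence. Additional coils can only decrease $\gamma_j$, and hence $\Gamma$, by Theorem \ref{T1}(a). The stacked array therefore satisfies
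\[
\log\Gamma_{R'}\le\tfrac12\log h+(qR/h)^{1/(d-1)}(u+\epsilon/2)\quad\text{for }R'\le qR/h .
\]
Integration gives the claim for large $h$ and then large $R$.

For general $D\subset\mathbb R^3$, the measure $\mu$ dominates a multiple of the uniform measure on a small ball about $w$. It is dominated by a multiple of the uniform measure on $\mathcal B_1$. By Lemma \ref{fixed}, $T_R$ is monotone in $R\mu$. The last assertion follows from (a) for the small ball, after rescaling, and from (b) for $\mathcal B_1$. \qed

\subsection{Proof of Theorem \ref{T3}}

We may assume that all $\gamma_j$ are finite, so that all $v_j\ne0$. After a conformal map, $D$ is the unit disc and $\zeta=0$. There are dual vectors $b_j$ with $|b_j|=\gamma_j$ and $b_j^*a_i=\delta_{ij}$. Define $f_j:D\to\C^L$ by $v^Tf_j(w)=b_j^*(s(w)\otimes v)$ for all $v$. Then $f_j$ is holomorphic, $|f_j|\le\gamma_j$, and $v_i^Tf_j(w_i)=\delta_{ij}$.

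Let $\beta_j(w)=(w-w_j)/(1-\bar w_jw)$. Start from $U=I_L$ and go through $S$. At the step for $j$, multiply $U$ on the left by $I-\Pi+\beta_j^{-1}\Pi$. Here $\Pi$ is the orthogonal projection of rank one whose rows are multiples of $v_j^TU(w_j)^{-1}$. The resulting rational matrix $U$ is unitary on the circle, and $\det U=\prod_j\beta_j^{-1}$. Its only poles in the disc are simple poles at the $w_j$, with residues of the form $x_jv_j^T$.

The function $\beta_jUf_j$ has no pole in the disc, so its norm is at most $\gamma_j$ by the maximum principle. Its value at $w_j$ is $x_j/(1-|w_j|^2)$. Thus $|x_j|\le\gamma_j(1-|w_j|^2)$. The residue theorem gives
\[
U(0)=\frac1{2\pi}\int_0^{2\pi}U(e^{i\vartheta})\,d\vartheta-\sum_j\frac{x_jv_j^T}{w_j}.
\]
Take nuclear norms, and compare the geometric and arithmetic means of the singular values of $U(0)$:
\[
\prod_j|w_j|^{-1/L}\le\frac{\|U(0)\|_*}L\le1+\frac1L\sum_j\gamma_j\frac{1-|w_j|^2}{|w_j|}.
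\]
Since $G(0,w)=-\log|w|$, this is \eqref{finite}.

To get \eqref{worst}, replace each $\gamma_j$ by the maximum, average \eqref{finite} over $\zeta$ in a small disc, and use Jensen's inequality on the right. Since $G\le\sinh G\le1/|\zeta-w|$, the averaged kernels are continuous in $w\in\overline D$. Pass to the limit by equidistribution, and then shrink the disc. \qed

\subsection{Proof of Theorem \ref{T4}}

We use two forms of Bernstein's inequality \cite[Chapter 8]{FR}. First, let $0\le X_i\le bI$ be independent matrices of size at most $N$, and let $\lambda=\|\sum\E X_i\|$. With probability at least $1-N^{-2}$,
\begin{equation}\label{mb}
\Big\|\sum(X_i-\E X_i)\Big\|\le c\big(\sqrt{b\lambda\log N}+b\log N\big).
\end{equation}
Second, let $Z_\ell$ be independent copies of a centered vector with $|Z|\le b$ and $\E|x^*Z|^2\le\varsigma^2|x|^2$ for all $x$. Then
\begin{equation}\label{vb}
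\Pb\Big(\Big|\sum_{\ell\le L}Z_\ell\Big|\ge b\sqrt L+h\Big)\le\exp\Big(-\frac{h^2/2}{L\varsigma^2+2b^2\sqrt L+hb/3}\Big).
\end{equation}

Take the array of Lemma \ref{radial} for the uniform measure on $\mathcal B_1$, so that $e^{-cp}\le|s|\le1$. Put $\epsilon_0=M^{-1/3}$. The gradient bound shows that $|s(w)-s(w_j)|\le c\epsilon_0|s(w_j)|$ for $w\in\mathcal B_1$ within a bounded number of pixels of $w_j$.

Let $\tilde A$ have the columns $\tilde a_j=a_j/|s(w_j)|$. Then $\tilde A^*\tilde A=\frac1L\sum_\ell E_{\xi_\ell}^*E_{\xi_\ell}$, where the $j$th column of $E_\xi$ is
\[
E_{\xi,j}=\sum_w\psi_j(w)e^{-\pi i\xi\cdot w}\frac{s(w)}{|s(w_j)|}.
\]
This column differs by $O(\epsilon_0)$ from a bounded multiple of $e_j=s(w_j)/|s(w_j)|$. The matrix $\E E_\xi^*E_\xi$ has entries $\delta_{ij}+O(\epsilon_0)$, and they vanish unless the two atoms overlap. Hence $\|\E E_\xi^*E_\xi-I\|\le c\epsilon_0$.

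Compare the average over a random draw $j$ with the integral over $\mathcal B_1$. Since $s$ is $C$-balanced, $\E e_je_j^*\le c(C^{-1}+\epsilon_0^2)I\le(c/C)I$. By \eqref{mb}, with probability at least $1-N^{-2}$,
\[
\|E_{\xi,S}\|^2\le c\Lambda\quad\text{for all }\xi,\qquad\Lambda:=n/C+\log N .
\]
Fix such an $S$, and write $L=K_1\Lambda\log N$ with $K_1$ large. A second use of \eqref{mb} gives $\|\tilde A_S^*\tilde A_S-I\|\le1/2$ with probability at least $1-N^{-2}$.

For $j\notin S$, the vector $E_{\xi,S}^*E_{\xi,j}$ has mean $O(\epsilon_0)$. After centering, it satisfies the hypotheses of \eqref{vb} with $b=c\sqrt\Lambda$ and $\varsigma=c$. Take $h=\delta L/\sqrt{\log N}$ for a small constant $\delta$. Each of $h^2/L$, $h^2/(\Lambda\sqrt L)$ and $h/\sqrt\Lambda$ is at least $\delta^2K_1\log N$. For large $K_1$ and $N$, with probability at least $1-N^{-2}$,
\[
|\tilde A_S^*\tilde a_j|\le3\delta/\sqrt{\log N}\quad\text{for all }j\notin S .
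\]

Let $V=\tilde A_S(\tilde A_S^*\tilde A_S)^{-1}\sgn z_S$, so that $|V|\le\sqrt{2n}$. For $j\notin S$, the number $\tilde a_j^*V$ is a combination of independent phases whose coefficient vector has norm at most $6\delta/\sqrt{\log N}$. For small $\delta$, Hoeffding's inequality gives $\max_{j\notin S}|\tilde a_j^*V|\le1/2$ with probability at least $1-N^{-2}$.

Put $\Delta_j=|s(w_j)|(\hat z_j-z_j)$. Feasibility gives $|\tilde A\Delta|\le2\eta$. Optimality gives
\[
\|\Delta_{S^c}\|_1\le2\|z_{S^c}\|_1+|V^*\tilde A_S\Delta_S|\le2\|z_{S^c}\|_1+2\sqrt{2n}\,\eta+\tfrac12\|\Delta_{S^c}\|_1 .
\]
Also $|\Delta_S|\le\sqrt2\,|\tilde A_S\Delta_S|\le c(\eta+\|\Delta_{S^c}\|_1)$. Dividing by $\min|s|\ge e^{-cp}$ completes the proof. \qed

\section{Appendix}

\subsection{Random frequencies are incoherent}\label{appA}

Let the $\xi_\ell$ be independent and uniform, with $L\to\infty$ and $L=o(N)$. For each type, $|v_j|^2$ is an average of bounded independent variables of mean one, so it tends to one in probability.

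The residues of the $\xi_\ell$ are uniform in a group of order $N'=N/J^d$. Write their multiplicity function as $1_U+\nu$, where $U$ is the set of residues that occur. The pair count in (A3) for $\delta=0$ has mean at most $L^2/N'=o(L)$, and it dominates $|\nu|^2$. For $\delta\ne0$ the count is at most $\#(U\cap(U+\delta))+2\sqrt L\,|\nu|+|\nu|^2$.

Each new frequency increases $\#(U\cap(U+\delta))$ by at most two, and does so with conditional probability at most $2L/N'$. Let $h=\lceil\epsilon L\rceil$. The probability that this number reaches $2h$ for some $\delta\neq0$ is at most
\[
N'2^L(2L/N')^h=2^{L+1}L\,(2L/N')^{h-1}\to0 .
\]
Hence $\kappa/L=o_P(1)$.

\subsection{Conditioning for arbitrary transforms}

Assumption (A2) excludes the global DCT used in the experiments of \cite{NS}. A lower bound of the same order, without the sharp constant, holds for every transform if the image stays away from the boundary.

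\begin{lemma}
Let $D=\mathcal B_1$ and $r<1$, and let $(\psi_j)$ be any orthonormal basis of the images supported in $\mathcal B_r$. Let $F$ be fixed with $|F_w|\le1$, and let $S$ be uniform among the sets of size $n$. If $(p+1)^{d-1}\le n/(2L)$, then every array satisfies
\[
\E\,\sigma_{\min}(A_S)^2\le2\sum_{q>p}(2q+1)r^{2q}.
\]
\end{lemma}

\begin{proof}
Expand $s$ in the $Y_{q,i}$. The vector coefficients have total squared norm at most one. So the part $s'$ of degree above $p$ satisfies $|s'|^2\le\sum_{q>p}k_qr^{2q}$ on $\mathcal B_r$. The part of degree at most $p$ contributes a matrix of rank at most $L(p+1)^{d-1}\le n/2$. Therefore $\frac n2\sigma_{\min}(A_S)^2\le\sum_{j\in S}|a_j[s']|^2$. By Parseval's identity, the right side has mean at most $n\sup_{\mathcal B_r}|s'|^2$.
\end{proof}

\end{document}
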